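\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\setlist{itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\japp}{\mathsf{app}}
\newcommand{\jsum}{\mathsf{sum}}
\newcommand{\jinst}{\mathsf{inst}}
\newcommand{\prov}{\mathsf{prov}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rows}{\mathsf{rows}}
\newcommand{\Evid}{\mathcal{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}

\title{The Cost of Auditing Evidence:\\
Optimal Provenance Circuits for Typed Justification Terms}
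\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Will's Eigenius kernel records the grounds of a scientific claim as a justification term whose leaves are labelled by propositions. It audits a term with $n$ nodes using $O(n^3)$ semiring operations. We determine how far this bound can be lowered by a semiring circuit that may depend on the stored claim but must be correct for every valuation of the leaves.

First, over every nontrivial commutative semiring, the worst-case number of operations is $(1+o(1))\,n^2/(96\log_3 n)$. The lower bound is a counting argument and uses long propositions. Second, long propositions account for at most a polylogarithmic factor. There are purely implicational stores of \emph{total} size $O(n)$ that need $n^2/(\log n)^{O(1)}$ additions and multiplications, even to decide whether a claim survives the retraction of a given set of premises. Third, we derive this from a general theorem on monotone Boolean circuits, which carries Nechiporuk's bound for systems of Boolean sums over to a single output. For every $\varepsilon>0$, the theorem gives an explicit function with at most $n$ variables and $n$ minterms whose monotone circuits have size $\Omega(n^{2-\varepsilon})$.
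\end{abstract}

\section{Introduction \& Motivation}
\label{sec:intro}

A scientific repository checks an argument once, but audits it whenever a premise is withdrawn or regraded. In the Eigenius kernel of Will~\cite{will}, arguments are justification terms in the sense of Artemov~\cite{artemov}, and audits are evaluations in provenance semirings~\cite{gkt}. For a term $j$ with $n$ nodes and a proposition $P$, Will gives two bounds. Deciding whether $j$ justifies $P$ takes $O(n^2)$ kernel calls, and evaluating a homomorphic image of the support $\supp(j,P)$ takes $O(n^3)$ semiring operations~\cite[Theorems~4.3(1) and~4.4(2)]{will}. No lower bound accompanies either.

\subsection{Evidence Syntax vs.\ Evidence Provenance}

A justification term looks like an arithmetic expression, so one might expect a linear bound. The obstacle is that support is taken relative to a proposition. Suppose that leaves $x_i$ justify $A_i\to P$ and leaves $y_i$ justify $A_i$, for distinct atoms $A_1,A_2$. The term
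\[
  \japp(\jsum(x_1,x_2),\jsum(y_1,y_2))
\]
reads as $(x_1+x_2)(y_1+y_2)$, whereas its provenance at $P$ is $x_1y_1+x_2y_2$. The difference is visible in an audit: after $x_1$ and $y_2$ are retracted, the first expression wrongly reports that $P$ survives. Our question is how much it can cost to remove the ill-typed products.

\subsection{Motivating Example: A Pooled Assay Panel}
\label{sec:panel}

Consider $k$ assays with three reports each, where report $y_{c,\sigma}$ of assay $c$ justifies an atom $X_\sigma$, $\sigma\in\{0,1,2\}$. Let $t_c$ be the sum of the three reports of assay $c$. A matrix $M\in\{0,1,2\}^{a\times k}$ specifies $a$ rules, of which rule $x_h$ justifies
\[
  X_{M[h,1]}\to\cdots\to X_{M[h,k]}\to P .
\]
Sum the rules and apply the result to $t_1,\dots,t_k$ in turn. The term has $a+3k$ leaves and does not depend on $M$, yet its provenance at $P$ is
\begin{equation}\label{eq:panel}
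  f_M=\sum_{h=1}^{a}x_h\prod_{c=1}^{k}y_{c,M[h,c]} .
\end{equation}
We show that a balanced panel is asymptotically the most expensive justification term there is.

The panel keeps a matrix of quadratic size in its propositions, so one may suspect that auditing is nearly linear in the size of the whole store. Counting cannot refute this, because there are only $2^{O(n\log n)}$ stores of size $n$. We refute it by a direct argument about monotone circuits.

\subsection{Contributions \& Road Map}

Table~\ref{tab:bounds} summarizes the bounds. The circuit lower bounds concern evaluators that are correct for all valuations, as Will's is. They are not bounds on the running time of arbitrary algorithms.
\begin{itemize}
\item \textbf{Head Decomposition (\S\ref{sec:heads}).} Injectivity of $\Pi$ leaves each leaf at most one conclusion at each node. This already gives quadratic circuits. We also show that quadratically many conversion calls are needed when conversion is a black box.
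\item \textbf{The Exact Worst Case (\S\ref{sec:exact}).} The optimal number of operations is asymptotic to $n^2/(96\log_3n)$ over every nontrivial commutative semiring (Theorem~\ref{thm:exact}). Allowing subtraction or negation does not change the constant.
\item \textbf{A Monotone Bound for Few Minterms (\S\ref{sec:monotone}).} If long conjunctions overlap little, then a monotone circuit for their disjunction is almost as large as the disjunctive normal form (Theorem~\ref{thm:monotone}). This is our main technical result, and it can be read independently.
\item \textbf{Linear-Size Stores (\S\ref{sec:small}).} Sharing the tails of implications produces stores of total size $O(n)$ that need $n^2/(\log n)^{O(1)}$ operations, and explicit stores that need $\Omega(n^{2-\varepsilon})$ (Theorem~\ref{thm:small}). These bounds hold in every semiring in which no nonempty sum of ones is zero.
\end{itemize}

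\begin{table}[t]
\centering\small
\caption{Worst-case bounds for justification terms with $n$ nodes.}
\label{tab:bounds}
\medskip
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
\textbf{Measure} & \textbf{Will~\cite{will}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Semiring operations & $O(n^3)$ & $\sim n^2/(96\log_3n)$ & $\sim n^2/(96\log_3n)$\\
The same, for total size $O(n)$ and characteristic zero & $O(n^3)$ & $O(n^2/\log n)$ & $n^2/(\log n)^{O(1)}$\\
Black-box conversion tests & $O(n^2)$ & $\sim n^2/16$ & $\sim n^2/16$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Justification Terms \& Head Decomposition}
\label{sec:heads}

We need little of the kernel. Its environments may declare atoms $X:\Prop$ and transparent definitions $G:=A$. Conversion $\equiv$ is joinability under reduction, which unfolds such definitions. It is an equivalence relation stable under substitution, and $\Pi x{:}A.\,B\equiv\Pi x{:}A'.\,B'$ implies $A\equiv A'$ and $B\equiv B'$~\cite[Theorem~2.4]{will}. Our lower bounds use only atoms, implications and definitions. For these, $\equiv$ is syntactic equality after unfolding.

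\subsection{Instances \& Circuits}

\paragraph{Terms and provenance.}
Justification terms are trees
\[
  j::=\lambda\mid\japp(j,j)\mid\jsum(j,j)\mid\jinst(j,e),
\]
where $\lambda$ is a leaf and $e$ is the code of a closed kernel term. (We omit the two optional constructors of~\cite{will}, for which that paper gives no support clauses.) A \emph{constant specification} assigns a closed proposition $P_\lambda$ to each admitted leaf. Treating leaves as variables, define polynomials over $\NN$ by
\begin{align*}
 \prov(\lambda,P)&=\lambda\text{ if $\lambda$ is admitted and $P_\lambda\equiv P$, and $0$ otherwise},\\
 \prov(\jsum(s,t),P)&=\prov(s,P)+\prov(t,P),\\
 \prov(\japp(s,t),P)&=\textstyle\sum_{A}\prov(s,A\to P)\cdot\prov(t,A),\\
 \prov(\jinst(s,e),P)&=\textstyle\sum_{F}\prov(s,F).
\end{align*}
The sums run over conversion classes. In the last one, $F$ ranges over the classes of propositions $\Pi x{:}T.\,B$ with $e:T$ and $B[e/x]\equiv P$. The evidence set $\Evid(j)$ consists of the classes $P$ with $\prov(j,P)\ne0$. Will's $\supp(j,P)$ is the family of variable sets of the monomials of $\prov(j,P)$, that is, the image of this polynomial in the Why-provenance semiring. Every homomorphic query on the support is therefore an evaluation of $\prov(j,P)$.

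An \emph{instance} $I$ consists of an environment, a constant specification, a term $j$ and a proposition $P$. We write $n$ for the number of nodes of $j$ and $N$ for its number of leaf occurrences. Thus $n\ge2N-1$, with equality when $\jinst$ is absent. The \emph{total size} of $I$ counts the symbols in all four parts, a name being one symbol.

\begin{definition}[Audit cost]
A \emph{circuit} is an acyclic network of binary $+$ and $\times$ gates whose sources are variables and the constants $0,1$. Let $K$ be a commutative semiring with $0\neq1$. Then $\cost_K(I)$ is the least number of gates in a circuit that agrees with $\prov(j,P)$ under every valuation of the leaves in $K$.
\end{definition}

The circuit may depend on $I$ in any way, so preprocessing is free. Over the Boolean semiring $\BB$, it is a monotone circuit that decides, for every set of retracted leaves, whether $P$ survives. Any circuit that produces $\supp(j,P)$ does this too, since each Boolean valuation induces a homomorphism from the Why-provenance semiring to $\BB$.

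Say that $K$ has \emph{characteristic zero} if no nonempty sum $1+\dots+1$ equals $0$. Examples are $\NN$, the tropical and Why-provenance semirings, and every nontrivial bounded distributive lattice, including Will's warrant grades. The following fact is standard; see~\cite{jukna}.

\begin{lemma}[Reduction to survival]\label{lem:boolean}
If $K$ has characteristic zero, then $\cost_K(I)\ge\cost_\BB(I)$.
\end{lemma}
\begin{proof}
Under a valuation in $\{0,1\}$, every gate takes a value in the image of $\NN$ in $K$. On this image, testing for a nonzero value is a homomorphism to $\BB$. So a circuit that is correct over $K$ is correct over $\BB$.
\end{proof}

\subsection{One Conclusion per Head}

Cut the edge from each node $\japp(s,t)$ to its argument $t$. The tree $j$ falls into \emph{components}, and the cut edges arrange the components in a rooted tree. The children of a component correspond to its application nodes. The leaf occurrences in a component $\gamma$ are its \emph{heads}. Let $a_\gamma\ge1$ be their number, and let $\hat a_\gamma$ be the sum of $a_\delta$ over the children $\delta$ of $\gamma$.

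For a head $h$ and a node $u$ at or above $h$ in its component, define the \emph{conclusion} $C_u(h)$ as follows. At $h$ it is the proposition of the leaf, if admitted. At a sum it is inherited. At $u=\jinst(s,e)$ it is $B[e/x]$, provided $C_s(h)\equiv\Pi x{:}T.\,B$ and $e:T$. At $u=\japp(s,t)$ it is $B$, provided $C_s(h)\equiv A\to B$ and $A\in\Evid(t)$; in this case put $A_u(h):=A$. In all other cases it is undefined. By injectivity of $\Pi$, both $C_u(h)$ and $A_u(h)$ are unique up to conversion.

\begin{lemma}[Head expansion and the bipartite bound]\label{lem:heads}
\leavevmode
\begin{enumerate}
\item Writing $\lambda_h$ for the leaf at $h$, we have for every node $u$
\[
 \prov(u,Q)=\sum_{h\,:\,C_u(h)\equiv Q}\lambda_h\prod_{v=\japp(s,t)}\prov(t,A_v(h)),
\]
where $v$ ranges over the application nodes on the path from $h$ up to and including $u$. In particular, $|\Evid(u)|\le a_\gamma$ for $u$ in $\gamma$.
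\item $\sum_\gamma a_\gamma\hat a_\gamma\le N^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Induct on $u$. Leaves and sums are immediate. At $\japp(s,t)$, expand each $\prov(s,A\to Q)$ by the induction hypothesis. A head $h$ occurs for at most one class $A$, and it contributes a nonzero term exactly when $C_u(h)\equiv Q$, with $A=A_u(h)$. At $\jinst(s,e)$, a head occurs only for $F=C_s(h)$, and this class is in the range of summation exactly when $C_u(h)\equiv Q$.

(2) The sum counts pairs of leaf occurrences in adjacent components. One member of such a pair lies in a component of even depth and the other in a component of odd depth. If $N_0$ occurrences are of the first kind, there are at most $N_0(N-N_0)$ pairs.
\end{proof}

We only need the expansion at the top node of each component. Evaluating it directly, from the lowest components upward, takes at most $N^2/4+2N$ gates.

\subsection{Conversion Calls}

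A \emph{comparison algorithm} is a deterministic algorithm that sees $j$, $P$ and the leaf propositions, but not the bodies of definitions. It may ask whether two subexpressions of these propositions are convertible.

\begin{proposition}[Quadratically many comparisons]\label{prop:calls}
All conclusions can be computed, and $P\in\Evid(j)$ decided, with $O(n^2)$ kernel calls, of which at most $N^2/4+N$ compare two propositions. Every comparison algorithm for $P\in\Evid(j)$ asks at least $\lfloor N^2/4\rfloor$ questions on some instance with $N\ge2$ leaves.
\end{proposition}
\begin{proof}
For each head and node, a bounded number of calls expose a product and check an instantiation. At an application, compare the antecedent with the conclusions of the heads of the argument. At the root, compare each conclusion with $P$. Lemma~\ref{lem:heads}(2) bounds the comparisons.

For the lower bound, apply a sum of $\lceil N/2\rceil$ leaves for $A_i\to P$ to a sum of $\lfloor N/2\rfloor$ leaves for $B_{i'}$. Let the $A_i$ and $B_{i'}$ be defined constants that unfold to pairwise distinct atoms other than $P$. The answer is negative. If the pair $A_i,B_{i'}$ is never tested, redefine $B_{i'}$ as the atom of $A_i$. This changes the answer and no reply.
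\end{proof}

\section{Shared Products \& the Exact Worst Case}
\label{sec:exact}

Let $L_K(N)$ be the maximum of $\cost_K(I)$ over instances with at most $N$ leaf occurrences.

\begin{theorem}[Exact asymptotic audit cost]\label{thm:exact}
For every commutative semiring $K$ with $0\ne1$,
\[
  L_K(N)=(1+o(1))\,\frac{N^2}{24\log_3N}.
\]
For terms with at most $n$ nodes, the maximum is $(1+o(1))\,n^2/(96\log_3n)$. Moreover:
\begin{enumerate}
\item \emph{Upper bound:} Every instance has one circuit within this bound that is correct over all $K$. It can be built in polynomial time with $O(n^2)$ kernel calls.
\item \emph{Lower bound:} The bound is attained asymptotically by panels~\eqref{eq:panel}, even if circuits may use a fixed finite set of further constants and binary operations on $K$.
\end{enumerate}
\end{theorem}

The upper bound tabulates short products, following Lupanov~\cite{lupanov}, and gains a further factor of two by letting pairs of heads share multiplications, in the manner of Nechiporuk~\cite{nechiporuk63}. The base $3$ comes from the inequality $a\le3^{a/3}$ for positive integers $a$: an argument with three alternatives offers the most choice per leaf.

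\begin{proof}[Proof of (1)]
Let $N$ be large, $\Lambda=\lceil\log_2N\rceil$ and $W=\log_3(N/\Lambda^7)$. Process the components from the bottom up. In a component $\gamma$, discard the heads that have no conclusion at its top node. It suffices to compute the product in Lemma~\ref{lem:heads}(1) for each remaining head. Multiplying by the $\lambda_h$ and adding then costs at most $2N$ gates over the whole term.

\emph{Wide arguments.} Call an application node \emph{wide} if its child component $\delta$ has $a_\delta>\Lambda^2$. There are at most $N/\Lambda^2$ wide nodes. Multiplying their factors in one at a time costs at most $N^2/\Lambda^2$ gates overall.

\emph{Blocks.} Give every other application node the weight $\max(1/3,\log_3a_\delta)$. This is at most $a_\delta/3$ and at most $\log_3\Lambda^2$. Collect these nodes of $\gamma$ into blocks, closing a block as soon as its weight reaches $W$. The number of blocks satisfies
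\[
  \beta_\gamma\le\frac{\hat a_\gamma}{3W}+1,\qquad \sum_\gamma\beta_\gamma\le N,
\]
the latter because $j$ has fewer than $N$ application nodes. Each block has weight at most $\log_3(N/\Lambda^5)$, and hence at most $3\log_3N\le2\Lambda$ nodes.

The \emph{pattern} of a head $h$ in a block records which nodes $v$ of the block lie above $h$, and the class $A_v(h)$ at each of them. This set of nodes is empty or is determined by its lowest member, and $A_v(h)$ has at most $a_\delta$ possible values. So a block has at most
\[
  (2\Lambda+1)\,N/\Lambda^5\le3N/\Lambda^4
\]
patterns. Compute the product belonging to each pattern that occurs. Over all blocks this costs at most $6N^2/\Lambda^3$ gates.

\emph{Pairs.} Split the heads of $\gamma$ into at most $\Lambda^2$ groups of size at most $\lceil N/\Lambda^2\rceil$. For each block and group, pair off heads with the same pattern, leaving at most one head per pattern unpaired. For two heads $h,h'$ of one group, let $z_{\{h,h'\}}$ be the product of their common pattern values over the blocks in which they were paired with each other. By Lemma~\ref{lem:heads}(2), computing all the $z_{\{h,h'\}}$ costs at most
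\[
  \sum_\gamma\frac{a_\gamma\beta_\gamma}{2}\le\frac{N^2}{24W}+\frac N2
\]
gates. Finally, for each $h$ multiply together all $z_{\{h,h'\}}$ and the pattern values of the blocks in which $h$ was unpaired. Every block contributes exactly once. Over the whole term, factors of the first kind cost at most $N\lceil N/\Lambda^2\rceil$ gates, and those of the second kind at most $N\cdot\Lambda^2\cdot3N/\Lambda^4$.

The total is $N^2/(24W)+O(N^2/\Lambda^2)$, and $W=(1-o(1))\log_3N$. Given the conclusions from Proposition~\ref{prop:calls}, every step takes polynomial time.
\end{proof}

\begin{proof}[Proof of (2)]
Take $a=\lfloor N/2\rfloor$ and $k=\lfloor N/6\rfloor$ in \S\ref{sec:panel}. Lemma~\ref{lem:heads}(1) gives~\eqref{eq:panel}. Suppose that $M$ and $M'$ differ in row $h$. Set $x_h$ and all $y_{c,M[h,c]}$ to $1$, and every other leaf to $0$. Then $f_M=1$ and $f_{M'}=0$. The panels thus define $3^{ak}=3^{N^2/12-O(N)}$ different functions over $K$.

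We apply Shannon's count~\cite{shannon}. Fix $0<\varepsilon<1$ and put $s=\lfloor(1-\varepsilon)N^2/(24\log_3N)\rfloor$. For large $N$ there are at most $s$ variables and constants. If $\tau$ operations are allowed, a circuit with $1\le i\le s$ numbered gates and a designated output has one of at most $i(4\tau s^2)^i$ descriptions. The gates of a minimal circuit compute distinct functions, so its $i!$ numberings give distinct descriptions. The number of functions of cost at most $s$ is therefore at most
\[
  s+\sum_{i=1}^s\frac{i(4\tau s^2)^i}{i!}\le s+s^2(4\mathrm e\tau s)^s
  \le3^{(1-\varepsilon)N^2/12+o(N^2)},
\]
where the last step uses $\log_3s\le2\log_3N$. Hence almost every panel costs more than $s$.

All terms have $N\le(n+1)/2$, and panels attain equality. This gives the statement in terms of $n$.
\end{proof}

\section{Monotone Circuits \& Functions with Few Minterms}
\label{sec:monotone}

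Let $S_1,\dots,S_a$ be subsets of a finite set $V$. We call their indices \emph{rows} and the elements of $V$ \emph{columns}, and write $\rows(c)=\{h:c\in S_h\}$. A column $c$ is \emph{$r$-heavy} for a set $Q$ of rows if $|\rows(c)\cap Q|\ge r$. Monotone circuits have binary $\wedge$ and $\vee$ gates and may use the constants $0,1$.

\begin{theorem}[A single-output Nechiporuk bound]\label{thm:monotone}
Let $\Delta\ge2$ and $r,m,b\ge1$ be integers with $m\ge r(\lceil\log_2\Delta\rceil+1)$. Suppose that $1\le a\le\Delta^2$, that $|S_h|\ge\Delta$ for all $h$, and that every set of $m$ rows has at most $b$ columns that are $r$-heavy for it. Then every monotone circuit for
\[
  \bigvee_{h=1}^{a}\ \bigwedge_{c\in S_h}y_c
\]
has at least $a\Delta/(6mb)^9$ gates.
\end{theorem}

\paragraph{Why each row must be charged many times.}
The usual form of the approximation method~\cite{razborov,alonboppana} blames each misclassified test input on one gate. With the $a$ minterms as test inputs, this cannot prove a bound above $a$. We instead let a row be charged almost $\Delta$ times before giving it up. Each charge adds a few columns to a private set $D_h$ of exceptions for that row. As long as $D_h$ is much smaller than $S_h$, a sparse random set can meet $S_h$ while missing $D_h$.

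\begin{proof}
Exchange $\wedge$ with $\vee$ and $0$ with $1$, and identify an input with its set $Z\subseteq V$ of true variables. The resulting circuit accepts $Z$ exactly when $Z$ meets every $S_h$. Since $\Delta\ge2$, this function is neither a constant nor a variable, so the output node $o$ is a gate. Suppose that the number of gates satisfies
\begin{equation}\label{eq:small-s}
  1\le s<\frac{a\Delta}{(6mb)^9}\le\frac{\Delta^3}{(6mb)^9}.
\end{equation}
Put
\[
  \ell=\lceil\log_2\Delta\rceil,\qquad p=\frac{4\ell}{\Delta},\qquad
  \kappa=\Bigl\lfloor\frac{\Delta}{192\,m\ell b^3}\Bigr\rfloor,\qquad d=6b^3\kappa .
\]
We have $m>\ell$, and $\Delta>(6mb)^3$ by~\eqref{eq:small-s}. It follows that
\begin{equation}\label{eq:params}
  p<1,\qquad \kappa\ge1,\qquad \kappa\ge\frac{\Delta}{384\,m^2b^3},\qquad mdp\le\frac18 .
\end{equation}

For every node $g$, let $A_g$ be the set of rows $h$ such that $g$ rejects $V\setminus S_h$. At the variable $c$ this is $\rows(c)$, and at the constant $1$ it is empty. At an $\wedge$-gate it is the union of the sets of the two children, and at an $\vee$-gate it is their intersection. The set $A_o$ contains every row.

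\emph{Step 1: search trees and charges.}
We assign a set $E_g$ of columns to each node and a set $D_h$ of columns to each row. Put $E_g=\{c\}$ at the variable $c$, and $E_g=\emptyset$ at a constant. Initially all $D_h$ are empty. A row is \emph{live} while it has been charged fewer than $\kappa$ times.

Process the gates in topological order. At a gate $g$ with children $g_1,g_2$, let $A'_g$ consist of the rows of $A_g$ that are live when $g$ is reached. (At a source, put $A'_g=A_g$.) Build a tree of sequences $T=(c_1,\dots,c_i)$ of columns, with $i\le3$, starting from the empty sequence. The \emph{residue} of $T$ is
\[
  R_T=A'_g\setminus\bigl(\rows(c_1)\cup\dots\cup\rows(c_i)\bigr).
\]
Sequences of length $3$ are not extended. For $i\le2$ there are two cases.
\begin{itemize}
\item If $|R_T|<m$, call $T$ \emph{terminal} and do not extend it.
\item Otherwise choose a \emph{sample} $Q_T\subseteq R_T$ of $m$ rows, and extend $T$ by each column that is $r$-heavy for $Q_T$.
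\end{itemize}
The entries of a sequence are distinct, because no earlier entry meets a row of the sample. Let $E_g$ be the set of columns in the tree, so that $|E_g|\le b+b^2+b^3\le3b^3$. Charge once every row $h$ that lies in the residue of some terminal sequence, and add $E_{g_1}\cup E_{g_2}$ to its set $D_h$.

From now on, $D_h$ denotes the final set. Only live rows are charged, so $|D_h|\le d$. A tree has at most $3b^2$ sequences of length at most $2$. Each gate therefore has at most $3b^2$ samples and charges at most $3b^2m$ rows. By~\eqref{eq:small-s} and~\eqref{eq:params}, $3b^2ms<a\kappa$. Hence some row $h^*$ stays live throughout.

\emph{Step 2: a sparse accepted input.}
All these objects depend on the circuit and the sets $S_h$ alone. We claim that some $Z\subseteq V$ has the following properties:
\begin{enumerate}[label=(\alph*)]
\item $Z$ meets every $S_h$;
\item $|Z\cap(E_g\cup E_{g_1}\cup E_{g_2})|\le2$ for every gate $g$ with children $g_1,g_2$;
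\item $|Z\cap\bigcup_{h\in Q}D_h|<\ell$ for every sample $Q$;
\item $Z$ is disjoint from $E_o\cup D_{h^*}$.
\end{enumerate}
Include each column in $Z$ independently with probability $p$. A fixed set of size $u$ contains at least $i$ members of $Z$ with probability at most $(up)^i$. By~\eqref{eq:small-s} and~\eqref{eq:params}, the four failure probabilities are at most
\begin{align*}
 \text{(a)}\quad& a\,\mathrm e^{-p\Delta}\le(4/\mathrm e^4)^\ell, &
 \text{(b)}\quad& s(9b^3p)^3=6^6\,s\,b^9\ell^3/\Delta^3,\\
 \text{(c)}\quad& 3b^2s\,(mdp)^\ell\le3b^2s/\Delta^3, &
 \text{(d)}\quad& 2dp\le mdp.
\end{align*}
Each is at most $1/8$, which proves the claim. Fix such a $Z$.

\emph{Step 3: the invariant.}
We show by induction on the node $g$ that
\begin{equation}\label{eq:inv}
  \text{if $g$ accepts $Z$ and $h\in A'_g$, then $S_h$ meets $Z\cap(E_g\cup D_h)$.}
\end{equation}
At the variable $c$, the column $c$ is a witness. At constants the statement is vacuous.

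Let $g$ be a gate that accepts $Z$, and put $Y=Z\cap(E_{g_1}\cup E_{g_2})$. For each $h\in A'_g$, some child $g_i$ accepts $Z$ and has $h\in A_{g_i}$. Indeed, at an $\wedge$-gate both children accept and one of their sets contains $h$, while at an $\vee$-gate one child accepts and both sets contain $h$. The row $h$ was live at all earlier times, so $h\in A'_{g_i}$. By the induction hypothesis,
\begin{equation}\label{eq:cover}
  S_h\text{ meets }Y\cup(Z\cap D_h)\qquad\text{for every }h\in A'_g .
\end{equation}

Let $T$ be a longest sequence in the tree of $g$ whose entries all belong to $Z$. By~(b), its length is at most $2$. Suppose that $T$ is not terminal. By maximality, no column of $Z$ is $r$-heavy for $Q_T$. On the other hand, \eqref{eq:cover}, (b) and~(c) give at most $\ell+1$ columns of $Z$ that together meet $S_h$ for all $h\in Q_T$. Thus $m\le(\ell+1)(r-1)$, contrary to the hypothesis on $m$.

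So $T$ is terminal. Let $h\in A'_g$. If $h\notin R_T$, then $S_h$ contains an entry of $T$, which lies in $Z\cap E_g$. If $h\in R_T$, then $h$ was charged at $g$. In that case $Y\subseteq Z\cap D_h$, and~\eqref{eq:cover} shows that $S_h$ meets $Z\cap D_h$. This proves~\eqref{eq:inv}.

By~(a), the output accepts $Z$, and $h^*\in A'_o$. Now~\eqref{eq:inv} contradicts~(d).
\end{proof}

\paragraph{An explicit family.}
For a prime $q$ and an integer $r\ge2$, let $\mathrm{Nm}:\FF_{q^r}\to\FF_q$ be the norm, and put
\begin{equation}\label{eq:norm}
  S_h=\{c\in\FF_{q^r}:\mathrm{Nm}(h+c)=1\}\qquad(h\in\FF_{q^r}).
\end{equation}
Each set has $(q^r-1)/(q-1)$ elements. Koll\'ar, R\'onyai and Szab\'o~\cite{krs} proved that the sets of any $r$ distinct rows have at most $r!$ common elements.

\begin{corollary}[Near-quadratic hardness with linearly many minterms]\label{cor:norm}
Fix $r\ge2$ and let $n=q^r$. For the sets~\eqref{eq:norm}, the function $\bigvee_h\bigwedge_{c\in S_h}y_c$ has $n$ variables and at most $n$ minterms. Its monotone circuits have size $\Omega\bigl(n^{2-1/r}/(\log n)^{9(r+1)}\bigr)$.
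\end{corollary}
\begin{proof}
Take $a=n$, $\Delta=q^{r-1}$ and $m=r(\lceil\log_2\Delta\rceil+1)$. A set of $m$ rows has at most $\binom mr r!\le m^r$ columns that are $r$-heavy for it. Apply Theorem~\ref{thm:monotone} with $b=m^r$.
\end{proof}

\section{Linear-Size Stores \& Explicit Instances}
\label{sec:small}

We now shorten the propositions of the panel by making all its rules suffixes of one chain of implications.

\subsection{Sliding Panels}

Let $w=w_0\cdots w_{a+k-2}$ be a word over an alphabet of size $\alpha$. Declare an atom $P$ and an atom $X_\sigma$ for each letter. In decreasing order of $i$, define
\[
  G_{a+k-1}:=P,\qquad G_i:=X_{w_i}\to G_{i+1}.
\]
For $0\le h<a$, $0\le c<k$ and each letter $\sigma$, admit leaves
\[
  x_h\text{ for }G_h,\qquad y_{c,\sigma}\text{ for }X_\sigma,\qquad x'_h\text{ for }G_{h+k}\to P .
\]
Let $t_c$ be the sum of the $y_{c,\sigma}$ over $\sigma$. Let $u_0$ be the sum of the $x_h$, and put $u_{c+1}=\japp(u_c,t_c)$. The term $j$ applies the sum of the $x'_h$ to $u_k$. We call this instance the \emph{sliding panel} of $w$. It has total size $O(a+k\alpha)$ and contains no $\jinst$. Each leaf occurs once, and each leaf proposition or definition body has at most one arrow.

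The head $x_h$ has conclusion $G_{h+c}$ at $u_c$. The $G_i$ are pairwise inconvertible, since their unfoldings have different lengths. So Lemma~\ref{lem:heads}(1) gives
\begin{equation}\label{eq:slide}
  \prov(j,P)=\sum_{h=0}^{a-1}x'_h\,x_h\prod_{c=0}^{k-1}y_{c,\,w_{h+c}} .
\end{equation}

\subsection{The Lower Bound}

\begin{theorem}[Small stores with expensive audits]\label{thm:small}
The following bounds hold over every commutative semiring $K$ of characteristic zero, and in particular over $\BB$.
\begin{enumerate}
\item \emph{Polylogarithmic gap:} There are sliding panels $I_n$ of total size $O(n)$ with $\cost_K(I_n)=\Omega(n^2/\log^{56}n)$.
\item \emph{Explicit instances:} For each fixed $\varepsilon>0$, one can construct, in time polynomial in $n$, sliding panels $I_n$ of total size $O(n)$ with $\cost_K(I_n)=\Omega(n^{2-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:boolean} we may take $K=\BB$. Replacing variables by constants does not increase circuit size.

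(1) For large $n$, put
\[
  \Lambda=\lceil\log_2n\rceil,\quad\rho=3\Lambda,\quad r=2\rho,\quad m=r(\Lambda+1),\quad
  \alpha=2m,\quad a=n,\quad k=\lfloor n/\alpha\rfloor .
\]
Setting all $x_h$ and $x'_h$ to $1$ turns~\eqref{eq:slide} into the function of Theorem~\ref{thm:monotone} for the sets $S_h=\{(c,w_{h+c}):0\le c<k\}$. There are $k\alpha\le n$ columns $(c,\sigma)$. We look for a word for which every set of $m$ rows has at most $m^2$ columns that are $r$-heavy.

A \emph{packing} for a set $Q$ of $m$ rows is a sequence of columns $(c_i,\sigma_i)$, not necessarily distinct, together with pairwise disjoint sets $U_i\subseteq Q+c_i$ of size $\rho$, such that $w$ has the letter $\sigma_i$ at every position of $U_i$. Choose $w$ uniformly at random. By disjointness, the probability that some $Q$ has a packing of length $m$ is at most
\[
  n^m\,(n\,m^\rho)^m\,\alpha^{-\rho m}=(n^2\,2^{-\rho})^m\le n^{-m}.
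\]
Fix a word with no such packing.

Given $Q$, take a longest packing and put $U=\bigcup_iU_i$, so that $|U|<m\rho$. If $(c,\sigma)$ is $r$-heavy for $Q$, then at least $2\rho$ positions of $Q+c$ carry the letter $\sigma$. Fewer than $\rho$ of them lie outside $U$, since otherwise the packing could be extended. So at least $\rho$ pairs $(h,u)\in Q\times U$ satisfy $(u-h,w_u)=(c,\sigma)$. Each pair determines its column. Hence there are at most $m|U|/\rho\le m^2$ heavy columns.

Theorem~\ref{thm:monotone} now applies with $\Delta=k$ and $b=m^2$, as $n\le k^2$ for large $n$. It gives
\[
  \cost_\BB(I_n)\ge\frac{nk}{(6m^3)^9}=\Omega\Bigl(\frac{n^2}{m^{28}}\Bigr)=\Omega\Bigl(\frac{n^2}{\log^{56}n}\Bigr).
\]

(2) Fix $r\ge2$ with $1/r<\varepsilon$, and take a prime $q$ with $q^r=\Theta(n)$. Choose a basis of $\FF_{q^r}$ over $\FF_q$. Let $\nu(h)$ be the integer whose digits in base $2q$ are the coordinates of $h$, taken in $\{0,\dots,q-1\}$. Put $a=k=(2q)^r$ and use the alphabet $\{0,1\}$. Set $w_i=1$ exactly when $i<(2q)^r$ and the digits of $i$, reduced modulo $q$, are the coordinates of an element of norm $1$. No carries occur in $\nu(h)+\nu(c)$, so
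\[
  w_{\nu(h)+\nu(c)}=1\iff\mathrm{Nm}(h+c)=1 .
\]
In~\eqref{eq:slide}, set $x_i=x'_i=1$ for $i$ in the image of $\nu$, and $x_i=x'_i=0$ for all other $i$. Keep the variables $y_{\nu(c),1}$ and set every other $y$-variable to $1$. The result is the function of Corollary~\ref{cor:norm}. The total size is $O(2^rq^r)=O(n)$, and the prime and the field can be found by exhaustive search in polynomial time.
\end{proof}

\begin{remark}[Why the restriction to semiring operations matters]
Unlike Theorem~\ref{thm:exact}(2), these lower bounds fail if negation is allowed. Over $\BB$, the product for row $h$ in~\eqref{eq:slide} is true exactly when the integer $\sum_\sigma\sum_c[w_{h+c}=\sigma]\,(1-y_{c,\sigma})$ vanishes. As in string matching~\cite{fischerpaterson}, all these integers are obtained from $\alpha$ convolutions. The survival queries of Theorem~\ref{thm:small} thus have general Boolean circuits of size $n(\log n)^{O(1)}$. On these stores, insisting on one evaluator for all semirings costs an almost linear factor.
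\end{remark}

\section{Related Work \& Conclusion}
\label{sec:related}

\paragraph{Justification logic.}
The calculus, the support relative to a proposition, and the observation that a term has no more conclusions than leaves are Will's~\cite{will}. Lemma~\ref{lem:heads} refines that observation. Baur and Studer~\cite{baurstuder} interpret evidence terms themselves as polynomials over a semiring. Buss and Kuznets~\cite{busskuznets} prove NP-hardness for reflected fragments of justification logics, where a constant may justify a whole axiom scheme. Here a leaf justifies one proposition, and the issue is the exponent of a polynomial bound.

\paragraph{Provenance circuits.}
Deutch, Milo, Roy and Tannen~\cite{deutch} represent Datalog provenance by circuits, and Fan, Koutris and Roy~\cite{fan} prove bounds for such circuits and formulas. Our instances are of a different kind: the argument is a tree, and the cost comes from the types of its leaves.

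\paragraph{Evaluation of monomials.}
The tools of \S\ref{sec:exact} are classical~\cite{shannon,lupanov,nechiporuk63}, and Pippenger~\cite{pippenger-monomials} determined the asymptotic cost of evaluating arbitrary sets of monomials. Theorem~\ref{thm:exact} adds the analysis of which sets a justification term can demand, and this determines the constant.

\paragraph{Boolean sums and monotone circuits.}
Nechiporuk~\cite{nechiporuk69}, Mehlhorn~\cite{mehlhorn} and Pippenger~\cite{pippenger-matrix} proved lower bounds for computing \emph{all} rows of a system with small intersections as separate outputs; see the survey~\cite{juknasergeev}. Norm graphs were applied to that problem in~\cite{krs}. Random and explicit circulant systems were studied by Grinchuk and Sergeev~\cite{grinchuksergeev} and by Gashkov and Sergeev~\cite{gashkovsergeev}, and our choice of words follows those ideas. These bounds do not apply to an audit, which has one output and need not compute any row.

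Razborov~\cite{razborov} and Alon and Boppana~\cite{alonboppana} obtain far larger single-output bounds for clique functions, which have correspondingly many minterms. We know of no earlier near-quadratic monotone bound for an explicit function with $O(n)$ variables and $O(n)$ minterms. In our proof, tracking the rejected inputs $A_g$ is the viewpoint of the fusion method~\cite{karchmer}, and branching on heavy columns resembles algorithms for domination in biclique-free graphs~\cite{prs}. The ingredient we add is repeated charging against the sets $D_h$.

\paragraph{Conclusion.}
The cubic bound for semiring audits in Eigenius can be lowered to $(1+o(1))\,n^2/(96\log_3n)$ and no further. In characteristic zero, the exponent $2$ remains optimal when $n$ measures the entire store. We have not optimized the logarithmic factor in Theorem~\ref{thm:small}(1), and we leave open whether implicational stores of total size $O(n)$ can require $\Omega(n^2/\log n)$ operations.

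\end{document}
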